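\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{A sharp convergence threshold for a time discretized nonlinear filter with stable L\'evy observation noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a nonlinear filtering model whose observation noise is a rotation invariant $\alpha$-stable L\'evy process, $0<\alpha<2$, independent of the signal. The signal is a uniformly elliptic diffusion with bounded Lipschitz coefficients, the sensor function has bounded first and second derivatives, and both may depend on an unobserved constant parameter. The reference measure that leads to the Zakai equation is not available for this model. The splitting-up scheme, which alternates exact prediction with multiplication by the likelihood of the last increment, is still defined. We prove that it converges weakly in probability to the optimal filter for every model of this class if and only if $\alpha\ge 10/13$. For every $\alpha<10/13$ it fails on a scalar Brownian signal with unknown volatility: with probability one half, it gives vanishing mass to an event whose true conditional probability is one. We also show that adding simulated noise to the data restores convergence in this range.
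\end{abstract}

\noindent\textbf{Keywords:} nonlinear filter, splitting-up scheme, stable process, noise-free observation, convergence threshold

\section{Introduction}\label{sec1}

Nonlinear filtering asks for the conditional law of a hidden Markov signal given a noisy record of it. When the noise is a Wiener process, this law is found by normalizing the solution of the Zakai equation. Impulsive noise, as met in radar, sonar and communication channels, is often modelled instead by stable laws \cite{NS}. In both cases the filter is computed in discrete time. The standard recursion is the splitting-up, or prediction--correction, scheme, and it is this recursion that grid methods and the bootstrap particle filter approximate.

For Wiener noise, time discretization is well understood. Picard \cite{Pi} proved first order convergence for independent noise. Bensoussan, Glowinski and R\u{a}\c{s}canu \cite{BGR}, Florchinger and Le Gland \cite{FL}, and Gy\"ongy and Krylov \cite{GK} analyzed splittings of the Zakai equation, and Crisan and Ortiz-Latorre \cite{CO} constructed discretizations of every order. For observations with jumps, Qiao and Duan \cite{QD} derived the filtering equations, Frey, Schmidt and Xu \cite{FSX} studied Galerkin approximations, and Srinivasan, Gupta and Honnappa \cite{SGH} studied continuity in the observed path. Our starting point is the paper of Zhang, Zou, Chai and Cao \cite{ZZCC}, which gives a half-order estimate for a splitting-up scheme with L\'evy observations made of a Wiener channel and a point process. In these works the signal acts on the observation through a drift masked by a Wiener process, or through an absolutely continuous change of the jump intensity.

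This structure is lost when the L\'evy noise has no Wiener part. The jumps can then be removed from the record, which reveals the sensor output exactly. The optimal filter is thus a noise-free filter, of the kind studied under structural conditions in \cite{JL,CKX}. Linear filters for non-Gaussian L\'evy noise were studied in \cite{LM,AF}. Conditioning on an exactly observed path is a singular operation, and different approximations of it can have different limits. Convergence theorems based on a limiting likelihood ratio, such as Goggin's \cite{Go}, do not apply. We are not aware of an earlier result that decides whether the splitting-up scheme converges in this situation.

We answer this question for rotation invariant $\alpha$-stable noise independent of the signal. The class of models is fixed by {\bf H1}--{\bf H3} below: uniformly elliptic signals with bounded Lipschitz coefficients and sensors with two bounded derivatives, possibly depending on an unobserved constant parameter. First, we prove that the scheme with exact prediction converges for every such model when $\alpha\ge10/13$. This holds in all dimensions and needs no observability or rank condition on the sensor. Second, we give one smooth scalar model in the class for which the scheme fails at every $\alpha<10/13$. The example uses the unobserved parameter, and we do not claim that every model fails below the threshold.

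The exponent has the following informal explanation. Take $N$ steps of size $\kappa$. The motion of the signal in one step, relative to the noise in one datum, is of order $\theta=\kappa^{3/2-1/\alpha}$. The data contain averages of the sensor output over the steps, and the scheme treats them as point values. This amounts to overstating the noise by a Gaussian term with variance of order $\theta^2$. The scheme compensates by lowering the volatility of the signal by a relative amount of order $\theta^2$. The data resolve the volatility to accuracy $(N\theta)^{-1/2}$, so the distortion becomes visible when $N\theta^5\asymp\kappa^{13/2-5/\alpha}$ is large.

Several ingredients come from other problems. The effect of averaging on Brownian increments goes back to Working \cite{Wo}, and its effect on volatility estimation to Gloter \cite{Gl}. For Gaussian noise, the accuracy $(N\theta)^{-1/2}$ is due to Gloter and Jacod \cite{GJ}, and spectral analysis on blocks was used by Rei\ss{} \cite{Re}. We cancel a bias by combining several sampling scales, as in \cite{ZMA}, and we pay for a feedback control by Girsanov's theorem, as in the generalized couplings of \cite{KS}. The main additional step is to multiply the unnormalized solution by a suitable function of the data. This does not change the filter, and it allows us to control the scheme on data that are asymptotically singular with respect to the model it assumes.

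Section \ref{sec2} describes the model and identifies its optimal filter. Section \ref{sec3} defines the scheme, proves an a priori estimate and deduces convergence for $\alpha\ge10/13$. Section \ref{sec4} contains the counterexample for $\alpha<10/13$, and Section \ref{sec5} discusses what remains open.

\section{A nonlinear filtering model with stable noise and its optimal filter}\label{sec2}

In this section we state the assumptions and collect two preliminary facts.

\subsection{The filtering model}

On a probability space $(\Omega,\mathcal F,P)$, the signal $(X_t,\zeta)\in\R^d\times\R^k$ and the observation $Y_t\in\R^q$ are given for $0\le t\le T$ by
\begin{align}
X_t&=X_0+\int_0^t g(X_s,\zeta)\,ds+\int_0^t\sigma(X_s,\zeta)\,dw_s,\label{signal}\\
Y_t&=\int_0^t h(X_s,\zeta)\,ds+L_t.\label{obs}
\end{align}
The constant parameter $\zeta$ is not observed. It may be deterministic, in which case it can be ignored. We use the following assumptions.

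\begin{itemize}
\item[\bf H1] $(X_0,\zeta)$, $w$ and $L$ are independent. The law of $(X_0,\zeta)$ is arbitrary, $w$ is a standard Wiener process in $\R^d$, and $L$ is a L\'evy process with $Ee^{i\omega\cdot L_t}=e^{-t|\omega|^\alpha}$, where $0<\alpha<2$.
\item[\bf H2] $g$, $\sigma$ and $h$ are Borel functions. The functions $g$ and $\sigma$ are bounded and Lipschitz in $x$, and $h$ is $C^2$ in $x$ with bounded first and second derivatives. All bounds are uniform in $\zeta$.
\item[\bf H3] $\sigma\sigma^T\ge cI_d$ for some constant $c>0$.
\end{itemize}

We put
\[
H_t=h(X_t,\zeta),\qquad a=\nabla h\,\sigma\sigma^T\nabla h^T,\qquad a_t=a(X_t,\zeta).
\]
The continuous process $a_t$ is the density of the quadratic variation of $H$, so it is a function of the path $H$. The optimal filter is
\[
\pi_T(\phi)=E[\phi(X_T,\zeta)\mid Y_s,\ s\le T].
\]
Inside expectations we write $\phi$ for $\phi(X_T,\zeta)$.

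Constants $c,C>0$ do not depend on the step size, which is always taken small enough. For matrices, $A:B=\operatorname{tr}(AB^T)$. For a finite sequence, $\|u\|_\infty=\max_i|u_i|$. We write $Z=O_*(x)$ if $(E|Z|^p)^{1/p}\le C_px$ for every $p<\infty$. Relative entropy is denoted by $\KL$. We use Pinsker's inequality and the following elementary fact about probability densities:
\begin{equation}\label{klfact}
|\log(f_1/f_2)|\le x\quad\Longrightarrow\quad \KL(f_1\|f_2)\le\min\{x,(e^x-1)^2\}\le Cx^2 .
\end{equation}

\subsection{The noise density and the optimal filter}

Let $f$ be the density of $L_1$, and let $\ell=\nabla^2f/f$.

\begin{lemma}\label{density}
The density $f$ is even and comparable to $(1+|x|)^{-q-\alpha}$, and $|\partial^\gamma f|\le C_\gamma f$ for every multi-index $\gamma$. In particular $\log f$ is Lipschitz, $\ell$ is even and bounded with bounded derivatives, and $\int\ell f=0$, $\int(\nabla\ell)f=0$.
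\end{lemma}

\begin{proof}
The two-sided bound is classical \cite{BG}. Let $f_q$ be the radial profile of $f$ in dimension $q$. Writing $f$ as a mixture of Gaussian densities gives $\partial_if_q(|x|)=-2\pi x_if_{q+2}(|x|)$, as in \cite{BJ}. Hence $\partial^\gamma f$ is a linear combination of terms $x^\nu f_{q+2j}(|x|)$ with $|\nu|\le j$, each of which is bounded by $Cf$. The other statements follow.
\end{proof}

Let $\kappa=T/N$ and $t_r=r\kappa$. The normalized increments $y_r=\kappa^{-1/\alpha}(Y_{t_r}-Y_{t_{r-1}})$ satisfy
\begin{equation}\label{data}
y_r=\bar H_r/\delta+\xi_r,\qquad \bar H_r=\frac1\kappa\int_{t_{r-1}}^{t_r}H_s\,ds,\qquad r=1,\dots,N,
\end{equation}
where $\delta=\kappa^{1/\alpha-1}$ and the $\xi_r$ are independent of each other and of the signal, with density $f$. We write $y=(y_1,\dots,y_N)$. The next lemma identifies $\pi_T$ and shows that correctly specified discrete filters converge to it.

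\begin{lemma}\label{exact}
Assume {\bf H1}--{\bf H3} and let $\phi$ be bounded and Borel. Then $\pi_T(\phi)=E[\phi\mid H]$.

Moreover, let $\delta>0$ be any function of $\kappa$ with $\kappa\delta^2\to0$. Let $y_r=H^r/\delta+\xi_r$, where either $H^r=\bar H_r$ for all $r$ or $H^r=H_{t_r}$ for all $r$. Suppose that, given the signal, the $\xi_r$ are independent, with even densities that are at least $f/2$ and depend only on $H$. Then $E[\phi\mid y]-E[\phi\mid H]\to0$ in $L^2$.
\end{lemma}

\begin{proof}
By symmetry, $L_t$ is the limit in probability as $x\downarrow0$ of the sum of the jumps of $Y$ on $[0,t]$ that exceed $x$ in size. So $Y$ and $(H,L)$ generate the same completed $\sigma$-field. The first claim follows because $L$ is independent of the signal.

For the second, put $\Pi=E[\phi\mid H]$. Conditional independence gives $E[\phi\mid y]=E[\Pi\mid y]$. Fix one coordinate of $\R^q$, a time interval $U$ and $x>0$. Given the signal, for each step contained in $U$, each of the events $\delta y_r>\max_UH+x$ and $\delta y_r<\min_UH-x$ has probability at most $\frac12-c\min(1,x/\delta)$. There are about $|U|/\kappa$ such steps, and $\kappa\delta^2\to0$. By Hoeffding's inequality, the median of these $\delta y_r$ lies in $[\min_UH-x,\max_UH+x]$ with probability tending to one.

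Since $H$ is continuous, each $H_t$ can therefore be approximated in probability by functions of $y$. Bounded continuous functions of finitely many $H_t$ are dense in $L^2(\sigma(H))$. Hence $E[\Pi\mid y]-\Pi\to0$ in $L^2$.
\end{proof}

\section{A splitting-up scheme and its convergence}\label{sec3}

In this section we define the scheme and prove that it converges when $\alpha\ge10/13$.

\subsection{The splitting-up solution}

Let $R_\kappa$ be the transition operator of $(X,\zeta)$ over one step, and let $p^0_\kappa$ be the law of $(X_0,\zeta)$. The splitting-up solution and its normalization are
\begin{equation}\label{scheme}
p^r_\kappa(\phi)=p^{r-1}_\kappa\big(R_\kappa[f(y_r-h/\delta)\,\phi]\big),\qquad \pi^r_\kappa(\phi)=\frac{p^r_\kappa(\phi)}{p^r_\kappa(1)} .
\end{equation}
Each step solves the Fokker--Planck equation for time $\kappa$. It then multiplies by the density of $L_\kappa$ at $Y_{t_r}-Y_{t_{r-1}}-\kappa h$, up to a constant factor.

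Put
\[
\theta=\sqrt\kappa/\delta,\qquad \eps=\theta^2/12,\qquad f_a=(1-\eps\,a:\ell)f .
\]
For bounded $a$ and small $\theta$, $f_a$ is an even probability density and $f_a\ge f/2$. We compare three laws of the signal and the data. The signal has the same law under all three.
\begin{itemize}
\item Under $P$ the data are given by \eqref{data}.
\item Under $Q$ we have $y_r=H_{t_r}/\delta+\xi_r$, where given the signal the $\xi_r$ are independent with density $f$.
\item Under $\tilde Q$ the same holds, except that $\xi_r$ has density $f_{a_{t_r}}$.
\end{itemize}
The expectations are $E$, $E_Q$ and $\tilde E$. By Bayes' formula, $p^N_\kappa(1)$ is the density of $y$ under $Q$, and $\pi^N_\kappa(\phi)=E_Q[\phi\mid y]$. Also
\[
\Lambda:=\frac{d\tilde Q}{dQ}=\prod_{r=1}^N\big(1-\eps\,a_{t_r}:\ell(\xi_r)\big)
\]
is a function of $(H,y)$.

In this section $\delta$ in \eqref{data} and \eqref{scheme} may be any function of $\kappa$ such that
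\begin{equation}\label{cond}
\kappa/\theta\to0,\qquad \sup_N N\theta^5<\infty .
\end{equation}
For the model \eqref{obs} we have $\theta=\kappa^{3/2-1/\alpha}$, and \eqref{cond} holds exactly when $10/13\le\alpha<2$.

\subsection{\textit{A priori} estimate}

We shall see that the true data behave as under $\tilde Q$. When $N\theta^4\to\infty$ they can be asymptotically singular with respect to $Q$. The next theorem shows that the singular part of the likelihood ratio is a function of the data alone.

\begin{theorem}\label{apriori}
Assume {\bf H1}--{\bf H3} and \eqref{cond}. There is a positive function $G=G_\kappa(y)$ such that $W=G/\Lambda$ satisfies
\[
\tilde EW^2+\tilde EW^{-1}\le C .
\]
\end{theorem}

To construct $G$ we must estimate sums of $\ell(\xi_r)$ without knowing the signal.

\begin{lemma}\label{Phi}
For each $m\ge1$ there is a smooth, even, matrix valued function $\Phi$ on $(\R^q)^m$ that is unchanged when the same vector is added to all its arguments and has the following properties. For $j\ge0$,
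\begin{equation}\label{Phi1}
|D^j\Phi(z)[u^1,\dots,u^j]|\le C_j\,m\,\|u^1\|_\infty\cdots\|u^j\|_\infty .
\end{equation}
If $\xi_1,\dots,\xi_m$ are independent with density $f$ and $u$ is deterministic, then
\begin{equation}\label{Phi2}
E\Phi(\xi)=0,\qquad \Big(E\Big|\Phi(\xi+u)-\sum_i\ell(\xi_i)\Big|^2\Big)^{1/2}\le C(1+m\|u\|_\infty^2).
\end{equation}
The constants do not depend on $m$.
\end{lemma}

\begin{proof}
Let $\psi=\arctan$. Define $\mu(z)\in\R^q$, one coordinate at a time, by $\sum_i\psi(z_i-\mu(z))=0$. The map $\mu$ is odd and commutes with translations. Monotonicity of $\psi$ and Hoeffding's inequality give
\begin{equation}\label{mu}
|\mu(z+u)-\mu(z)|\le C\|u\|_\infty,\qquad P(|\mu(\xi)|>x)\le Ce^{-cmx^2}\quad(0\le x\le1).
\end{equation}
Let $s_l(z)$ be the $l$-th coordinate of $m^{-1}\sum_i\psi'(z_i-\mu(z))$. On an event $B$ of probability at least $1-Ce^{-cm}$, we have $|\mu(\xi)|\le1$ and a fixed positive proportion of the $\xi_i$ lie in the unit ball. So there is $c_0>0$ such that $s_l(\xi+u)\ge2c_0$ on $B$ whenever $\|u\|_\infty\le1$.

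Take a smooth $\chi$ equal to $0$ on $(-\infty,c_0]$ and to $1$ on $[2c_0,\infty)$, and set
\[
\Phi_0(z)=\prod_{l=1}^q\chi(s_l(z))\,\sum_{i=1}^m\ell(z_i-\mu(z)).
\]
All derivatives of $(z,\mu)\mapsto m^{-1}\sum_i\psi(z_i-\mu)$ are bounded with respect to $\|\cdot\|_\infty$, uniformly in $m$. By implicit differentiation the same is true of the derivatives of $\mu$ on the set where all $s_l\ge c_0$. This proves \eqref{Phi1} for $\Phi_0$.

If $\|u\|_\infty>1$, the estimate in \eqref{Phi2} holds for $\Phi_0$ by boundedness. Otherwise, on $B$ and with $\mu=\mu(\xi+u)$,
\[
\Phi_0(\xi+u)-\sum_i\ell(\xi_i)=\sum_i\nabla\ell(\xi_i)u_i-\Big(\sum_i\nabla\ell(\xi_i)\Big)\mu+O\big(m\|u\|_\infty^2+m|\mu|^2\big).
\]
The $\nabla\ell(\xi_i)$ are independent, bounded and centered, and $\mu1_B=O_*(\|u\|_\infty+m^{-1/2})$ by \eqref{mu}. The complement of $B$ contributes at most $Cme^{-cm}$. So the estimate holds for $\Phi_0$. Taking $u=0$ shows $|E\Phi_0(\xi)|\le C$, and $\Phi=\Phi_0-E\Phi_0(\xi)$ has all the stated properties.
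\end{proof}

\begin{proof}[Proof of Theorem \ref{apriori}]
If $\theta^4\le\kappa$, take $G=1$. Given the signal, the factors of $1/\Lambda$ are independent under $\tilde Q$, have mean one, and are within $C\theta^2$ of one. So $\tilde EW^p\le e^{CN\theta^4}\le C$ for $p=2,-1$.

From now on $\theta^4>\kappa$, and in particular $\kappa\le\theta^2$. Put $m=\lfloor1/\theta\rfloor$. Divide the steps into $n=\lfloor N/(6m)\rfloor\le CN\theta$ consecutive blocks of length $6m$ and a remainder. Let $\cG_b$ be generated by the signal and the $\xi_r$ up to the end of block $b$. Let $s$ be the starting time of block $b$, and put $a^b=a_s$.

In Steps 1 and 2 we work under $Q$, conditionally on $\cG_{b-1}$, and number the steps of block $b$ from $1$. All bounds are deterministic. Put
\[
u_r=(H_{s+r\kappa}-H_s)/\delta,\qquad u^0_r=(\nabla h\,\sigma)(X_s,\zeta)(w_{s+r\kappa}-w_s)/\delta,\qquad r\le6m .
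\]
Then $u^0$ is a Gaussian random walk with step covariance $\theta^2a^b$. A block lasts for a time at most $6\kappa/\theta$, so It\^o's formula and the Burkholder inequality give
\begin{equation}\label{u}
\|u^0\|_\infty=O_*(\theta^{1/2}),\qquad \|u-u^0\|_\infty=O_*(\kappa^{1/2}).
\end{equation}

\emph{Step 1. A nearly centered estimate of $S_b=\sum_{r\le6m}\ell(\xi_r)$.}
For $j=1,2,3$, cut the block into $6/j$ segments of length $jm$, and split each segment into residue classes modulo $j$. This partitions the block into six progressions with $m$ terms and spacing $j$. Let $S^{(j)}$ be the sum of the six values of $\Phi$ on the corresponding data, and define
\[
\hat S_b=3S^{(1)}-3S^{(2)}+S^{(3)} .
\]
Up to a common translation the data are $\xi_r+u_r$. Lemma \ref{Phi} and \eqref{u} therefore give
\begin{equation}\label{S1}
|\hat S_b|\le Cm,\qquad E_Q\big[|\hat S_b-S_b|^2\mid\cG_{b-1}\big]\le C .
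\end{equation}

The function $\Gamma(x)=E\Phi(\xi+x)$ is even, vanishes at $0$ and satisfies \eqref{Phi1}. Hence its first derivative at $x$ has norm at most $Cm\|x\|_\infty$, and
\[
\Gamma(x)=\Gamma_2(x)+\Gamma_4(x)+O(m\|x\|_\infty^6),
\]
where $\Gamma_i$ is a homogeneous polynomial of degree $i$. By \eqref{u}, replacing $u$ by $u^0$ changes the mean of $S^{(j)}$ by $O(m\sqrt{\theta\kappa})$. Along a progression with spacing $j$, and after subtraction of its first term, $u^0$ has the law of $\sqrt j$ times the same vector for spacing $1$. Therefore
\[
E_Q[S^{(j)}\mid\cG_{b-1}]=c_1j+c_2j^2+O\big(m\theta^3+m\sqrt{\theta\kappa}\big),
\]
with matrices $c_1,c_2$ that do not depend on $j$. The weights $3,-3,1$ annihilate both $j$ and $j^2$, so
\begin{equation}\label{S2}
\big|E_Q[\hat S_b\mid\cG_{b-1}]\big|\le C\big(\theta^2+\sqrt{\kappa/\theta}\big).
\end{equation}

\emph{Step 2. An estimate of $a^b$ from earlier data.}
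Let $\Xi_b=m^{-1/2}\sum_{r\le m}\sin(y_{m+r}-y_r)$, with the sine taken in each coordinate. In each coordinate $E\cos(\xi_{m+r}-\xi_r)=e^{-2}$. Taylor's formula, \eqref{u} and $\kappa\le\theta^2$ give
\[
\Xi_b=m^{-1/2}\sum_{r\le m}\sin(\xi_{m+r}-\xi_r)+e^{-2}m^{-1/2}\sum_{r\le m}(u^0_{m+r}-u^0_r)+O_*(\theta^{1/2}).
\]
The two sums are independent and centered. The first term has a fixed covariance $\Sigma$. The second has covariance $e^{-4}\theta^2\frac{2m^2+1}3a^b$. Thus $\frac32e^4(\Xi_b\Xi_b^T-\Sigma)$ has conditional mean $a^b+O(\theta^{1/2})$ and bounded conditional variance.

For $b>m$, average these matrices over the blocks $b-m,\dots,b-1$, and let $\hat a^b$ be the projection of the average onto the ball of radius $\sup|a|$. For $b\le m$ put $\hat a^b=0$. Then $d_b=|\hat a^b-a^b|^2$ is bounded and $\cG_{b-1}$-measurable.

The martingale part of the average has variance at most $C/m$, and its squared bias is at most $C\theta$. The mean square change of $a_t$ over $m$ blocks is at most $Cm^2\kappa$. Moreover, the factors of $\Lambda$ belonging to $m$ blocks have product at most $e^{Cm^2\theta^2}\le C$. So the resulting bound passes from $Q$ to $\tilde Q$:
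\begin{equation}\label{db}
\tilde E[d_b\mid\cG_{b-m-1}]\le C(\theta+m^2\kappa),\qquad b>m .
\end{equation}

\emph{Step 3. The function $G$.}
Let $\Lambda_b$ be the product of the factors of $\Lambda$ in block $b$, and put
\[
G_b=1-\eps\,\hat a^b:\hat S_b,\qquad G=\prod_{b=1}^nG_b,\qquad W_b=G_b/\Lambda_b .
\]
Each $G_b$ is a function of $y$. The variables $G_b$, $\Lambda_b$ and $W_b$ are within $C\theta$ of one. So is the part of $\Lambda$ belonging to the remainder, which we may therefore ignore.

Under $Q$ and given the signal, the $\ell(\xi_r)$ are independent and centered. Expanding the product gives
\[
\Lambda_b=1-\eps\,a^b:S_b-\eps\sum_r(a_{s+r\kappa}-a^b):\ell(\xi_r)+\text{higher order terms}.
\]
The last two parts have conditional second moments at most $C\eps^2m^2\kappa$ and $C(m\eps^2)^2$, and both bounds are at most $C\eps^2$. With \eqref{S1} and \eqref{S2} we obtain
\begin{align*}
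\big|\tilde E[W_b-1\mid\cG_{b-1}]\big|&=\big|E_Q[G_b-1\mid\cG_{b-1}]\big|\le C(\theta^4+\theta^{3/2}\kappa^{1/2}),\\
\tilde E[(W_b-1)^2\mid\cG_{b-1}]&\le CE_Q[(G_b-\Lambda_b)^2\mid\cG_{b-1}]\le C(\theta^4+\theta^3d_b).
\end{align*}
Let $p=2$ or $p=-1$. Taylor's formula gives $\tilde E[W_b^{2p}\mid\cG_{b-1}]\le e^{\omega_b}$, where
\[
\omega_b=C(\theta^4+\theta^{3/2}\kappa^{1/2}+\theta^3d_b)
\]
is $\cG_{b-1}$-measurable. Hence $\tilde E\prod_bW_b^{2p}e^{-\omega_b}\le1$. By the Cauchy--Schwarz inequality,
\[
(\tilde EW^p)^2\le C\,\tilde Ee^{\sum_b\omega_b}\le Ce^{C(N\theta^5+\sqrt{N\theta^5})}\;\tilde E\exp\Big(C\theta^3\sum_bd_b\Big).
\]

It remains to bound the last expectation. The blocks $b\le m$ contribute $O(\theta^2)$ to the exponent. Split the others into residue classes modulo $m$. By H\"older's inequality it suffices to treat one class, with $C\theta^3$ replaced by $Cm\theta^3$. A class has at most $n/m$ members. Successive conditioning and \eqref{db} bound its contribution by
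\[
\big(1+Cm\theta^3(\theta+m^2\kappa)\big)^{n/m}\le e^{C(N\theta^5+\theta^2)} .
\]
The theorem follows from \eqref{cond}.
\end{proof}

\subsection{Convergence of the splitting-up solution}

We can now state the first main result.

\begin{theorem}\label{conv}
Assume {\bf H1}--{\bf H3} and $\alpha\ge10/13$. Then for every bounded Lipschitz function $\phi$,
\[
E\big|\pi^N_\kappa(\phi)-\pi_T(\phi)\big|\to0\qquad\text{as }\kappa\to0 .
\]
The same holds for every $\alpha\in(0,2)$ if \eqref{scheme} is applied to data of the form \eqref{data} with a scale $\delta$ satisfying \eqref{cond}.
\end{theorem}

Before the proof we compare $P$ with $\tilde Q$. Given the endpoints of a step, the midpoint value of a Wiener process has variance $\kappa/4$, while its average has variance $\kappa/12$. The factor $1-\eps\,a:\ell$ removes the difference $\kappa/6$.

\begin{lemma}\label{coupling}
Assume {\bf H1}--{\bf H3} and \eqref{cond}, and let $\phi$ be bounded and Lipschitz. Then
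\[
\sup_{|F|\le1}\big|\tilde E[F(y)\phi]-E[F(y)\phi]\big|\le C_\phi\,(\theta+N\theta^8+\kappa/\theta)^{1/2}\to0 .
\]
\end{lemma}

\begin{proof}
We suppress $\zeta$, which is the same for all processes below. Let $\bar w_r$ be the average of $w$ over step $r$. Let $\eta_r$ be independent $\mathcal N(0,\frac\kappa6I_d)$ vectors, independent of everything else. Define $w'$ by
\[
w'_{t_r}=w_{t_r},\qquad w'_{t_r-\kappa/2}=\bar w_r+\eta_r,
\]
and fill in with independent Brownian bridges. In each coordinate, $\bar w_r-w_{t_{r-1}}$ and $w_{t_r}-\bar w_r$ have variance $\kappa/3$ and covariance $\kappa/6$. So the two half-step increments of $w'$ are independent with covariance $\frac\kappa2I_d$. Hence $w'$ is a Wiener process, also in the filtration that includes $w$ and $\eta$ on all completed steps. We extend $w'$ to $[-\kappa/2,0]$ with independent Brownian increments.

Let $\hat X$ start from $X_0$ at time $-\kappa/2$ and solve \eqref{signal}, driven by $w'$, up to time $0$. On step $r$ let
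\[
d\hat X=g(\hat X)\,dt+\sigma(\hat X)\,dw'-\frac\theta\kappa e_{r-1}\,dt,\qquad e_r=\hat X_{t_r}-X_{t_r}.
\]
Freeze the coefficients of both equations at $X_{t_{r-1}}$. The frozen terms cancel in $e_r$, because $w$ and $w'$ have the same increment. So $e_r-(1-\theta)e_{r-1}$ is the sum of a centered term and a drift term, whose conditional $L^2$ norms are at most $C\sqrt\kappa(|e_{r-1}|+\sqrt\kappa)$ and $C\kappa(|e_{r-1}|+\sqrt\kappa)$. Thus
\[
E|e_r|^2\le(1-\theta+C\kappa)E|e_{r-1}|^2+C\kappa^2,\qquad E|e_0|^2\le C\kappa .
\]
Since $\kappa=o(\theta)$, summation gives
\begin{equation}\label{e}
\sum_{r=0}^NE|e_r|^2\le C\kappa/\theta .
\end{equation}

Put $X'_t=\hat X_{t-\kappa/2}$ for $0\le t\le T$. Then $E|X'_T-X_T|^2\le C\kappa/\theta$. The process $X'$ solves \eqref{signal} with an additional adapted drift. By Girsanov's theorem, {\bf H3} and \eqref{e}, the relative entropy of the law of $(X',\zeta)$ with respect to that of $(X,\zeta)$ is at most
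\[
C\frac{\theta^2}\kappa\sum_rE|e_r|^2\le C\theta .
\]
Given all these variables, draw independent $\xi'_r$ with densities $f_{a(X'_{t_r})}$, and put $y'_r=h(X'_{t_r})/\delta+\xi'_r$. The law of $(X',\zeta,y')$ is then within $C\sqrt\theta$ of $\tilde Q$ in total variation.

We next compare the law of $(X,\zeta,y')$ with $P$. Expanding $h$ about $X_{t_{r-1}}$ gives
\[
h(X'_{t_r})=\bar H_r+(\nabla h\,\sigma)(X_{t_{r-1}})\eta_r+\varrho_r,\qquad E|\varrho_r|^2\le C(E|e_{r-1}|^2+\kappa^2).
\]
Define $y''$ like $y'$, but with $\varrho_r$ deleted and with noise density $f_{a_{t_{r-1}}}$. By Lemma \ref{density}, \eqref{klfact} and \eqref{e}, the mean relative entropy between the conditional laws of $y'$ and $y''$ is at most
\[
C\sum_rE\Big(\frac{|\varrho_r|^2}{\delta^2}+\theta^4|X'_{t_r}-X_{t_{r-1}}|^2\Big)\le C\theta .
\]

Finally, the $\eta_r$ are independent of $(X,\zeta)$. So given $(X,\zeta)$, the vectors $y''_r-\bar H_r/\delta$ are independent with densities $f_a*\mathcal N(0,2\eps a)$, where $a=a_{t_{r-1}}$. By Taylor's formula and Lemma \ref{density},
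\[
f_a*\mathcal N(0,2\eps a)=f_a+\eps\,a:\nabla^2f_a+O(\eps^2f)=(1+O(\eps^2))f .
\]
By \eqref{klfact}, the law of $(X,\zeta,y'')$ has relative entropy at most $CN\theta^8$ with respect to $P$. Combining these comparisons proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
In both cases \eqref{cond} holds. Let $\Pi=E[\phi\mid H]$, $\hat\Pi(y)=E[\phi\mid y]$ and $\tilde\Pi(y)=\tilde E[\phi\mid y]$. The function $G$ cancels in Bayes' formula, $W$ is a function of $(H,y)$, and $\tilde E[\phi\mid H,y]=\Pi$. Hence
\[
\pi^N_\kappa(\phi)-\tilde\Pi=\frac{\tilde E[W\phi\mid y]}{\tilde E[W\mid y]}-\tilde\Pi=\frac{\tilde E[W(\Pi-\tilde\Pi)\mid y]}{\tilde E[W\mid y]} .
\]
Lemma \ref{exact} applies under both $P$ and $\tilde Q$, since $\kappa\delta^2=(\kappa/\theta)^2\to0$. By that lemma, Theorem \ref{apriori} and the Cauchy--Schwarz inequality, the last numerator tends to zero in $L^1(\tilde Q)$. Also $1/\tilde E[W\mid y]\le\tilde E[W^{-1}\mid y]$ is bounded in $L^1(\tilde Q)$. So $\pi^N_\kappa(\phi)-\tilde\Pi\to0$ in $\tilde Q$-probability.

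Let $\rho$ and $\tilde\rho$ be the densities of $y$ under $P$ and $\tilde Q$. Lemma \ref{coupling}, applied to $1$ and to $\phi$, gives
\begin{equation}\label{tv}
\int|\tilde\rho-\rho|\,dy\to0,\qquad \int|\tilde\Pi\tilde\rho-\hat\Pi\rho|\,dy\to0 .
\end{equation}
Therefore $\pi^N_\kappa(\phi)-\tilde\Pi\to0$ and $\tilde\Pi-\hat\Pi\to0$ in $P$-probability. By Lemma \ref{exact}, $\hat\Pi\to\pi_T(\phi)$. All these variables are bounded, so the proof is complete.
\end{proof}

Normalization is essential near the threshold. The total mass of the unnormalized solution has a different critical index.

\begin{corollary}\label{mass}
Assume {\bf H1}--{\bf H3}, and let $\rho$ be the true density of $y$. If $\alpha>4/5$, then $p^N_\kappa(1)/\rho(y)\to1$ in probability. If $10/13\le\alpha<4/5$ and $\int_0^T|a_t|\,dt>0$ almost surely, then $p^N_\kappa(1)/\rho(y)\to0$ in probability.
\end{corollary}

\begin{proof}
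By \eqref{tv} we may replace $P$ and $\rho$ by $\tilde Q$ and $\tilde\rho$. If $\alpha>4/5$, then $\KL(\tilde Q\|Q)\le CN\theta^4\to0$, which gives the first claim.

In the second case $N\theta^4\to\infty$. Taking Fourier transforms shows that $a:\nabla^2f\not\equiv0$ for symmetric $a\ne0$. Hence $\int\sqrt{ff_a}\le1-c\theta^4|a|^2$, and
\[
\tilde E\Lambda^{-1/2}\le E\exp\Big(-c\theta^4\sum_r|a_{t_r}|^2\Big)\to0 .
\]
By Theorem \ref{apriori}, $G=W\Lambda\to\infty$ in probability, and $p^N_\kappa(1)/\tilde\rho=\tilde E[W\mid y]/G\to0$.
\end{proof}

\noindent{\bf Remark.} For $\alpha<10/13$ one obtains a convergent scheme by adding simulated noise. Let $\delta_*=\kappa^{3/10}$, which exceeds $\delta$, and draw independent $\xi^*_r$ with density $f$. By stability,
\[
y^*_r=\big(\delta y_r+(\delta_*^\alpha-\delta^\alpha)^{1/\alpha}\xi^*_r\big)/\delta_*
\]
has the form \eqref{data} with scale $\delta_*$, and this scale satisfies \eqref{cond}. By Theorem \ref{conv}, the scheme \eqref{scheme} applied to $y^*$ and $\delta_*$ converges to $\pi_T$ under {\bf H1}--{\bf H3}.

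\section{Failure of the scheme below the critical index}\label{sec4}

In this section we show that $10/13$ cannot be lowered. Let $d=k=q=1$, let $X_0$ and $\zeta$ be independent standard normal variables, and consider
\begin{equation}\label{example}
dX_t=\sigma_0\sqrt{v(\zeta)}\,dw_t,\qquad dY_t=X_t\,dt+dL_t,\qquad v(\zeta)=1-\tfrac12e^{-1/\zeta}1_{\{\zeta>0\}} .
\end{equation}
The coefficients are smooth and satisfy {\bf H1}--{\bf H3}. The path $X$ determines $v(\zeta)$ and carries no other information about $\zeta$. So on the event $\{\zeta\le0\}$, the optimal filter gives $\zeta$ the normal law conditioned on $(-\infty,0]$.

\begin{theorem}\label{div}
There is $\sigma_0>0$ such that the following holds for the model \eqref{example} and every $\alpha<10/13$. On the event $\{\zeta\le0\}$, which has probability $1/2$,
\[
\pi_T(\zeta\le0)=1\qquad\text{and}\qquad\pi^N_\kappa(\zeta\le0)\to0\ \text{ in probability}.
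\]
In particular $\pi^N_\kappa(\phi)$ does not converge in probability to $\pi_T(\phi)$ for $\phi=\min(\zeta^-,1)$. If $\alpha\ne2/3$, every $\sigma_0>0$ has this property.
\end{theorem}

In this section $\theta=\sigma_0\sqrt\kappa/\delta$ and $\eps=\theta^2/12$. For $\frac12\le v\le1$, let $Q_v$ be the law under which $y_r=u_r+\xi_r$, where $u_0=X_0/\delta$, the increments of $u$ are $\mathcal N(0,v\theta^2)$, the $\xi_r$ have density $f$, and all these variables are independent. Let $E_v$ be the expectation and $\rho_v$ the density of $y$ under $Q_v$. With $\varphi_s$ the $\mathcal N(0,s)$ density,
\begin{equation}\label{odds}
\frac{\pi^N_\kappa(\zeta>0)}{\pi^N_\kappa(\zeta\le0)}=2\int_0^\infty\frac{\rho_{v(z)}(y)}{\rho_1(y)}\,\varphi_1(z)\,dz .
\end{equation}
We must show that \eqref{odds} tends to infinity in probability under $P_0=P(\cdot\mid\zeta\le0)$. Under $P_0$, Brownian scaling gives
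\begin{equation}\label{truth}
y_r=u_0+\theta\bar w_r+\xi_r,\qquad E\bar w_r\bar w_{r'}=\min(r,r')-\tfrac12-\tfrac16 1_{\{r=r'\}},
\end{equation}
where $\bar w_r$ now denotes the average of a standard Wiener process over $[r-1,r]$. We first treat the range in which $\theta$ does not tend to zero.

\begin{lemma}\label{low}
Suppose that $\alpha<2/3$, or that $\alpha=2/3$ and $\sigma_0$ is large enough. With $P_0$-probability tending to one, $\rho_v/\rho_1\ge e^{N/100}$ for all $v\in[\frac23,\frac34]$.
\end{lemma}

\begin{proof}
We have $\theta\to\infty$ in the first case and $\theta=\sigma_0$ in the second, so we may take $\theta$ as large as we wish. Write $\Delta y_r=y_r-y_{r-1}$. Then
\[
\theta^N\rho_v(y)=\int\varphi_{v+1/(\sigma_0^2\kappa)}\Big(\frac{y_1-x_1}\theta\Big)\prod_{r=2}^N\varphi_v\Big(\frac{\Delta y_r-\Delta x_r}\theta\Big)\prod_{r=1}^Nf(x_r)\,dx .
\]
Under $P_0$ the $\Delta\bar w_r$ are one-dependent with law $\mathcal N(0,\frac23)$. Put
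\[
\mathcal E(v)=E\log\varphi_v(\Delta\bar w_2)=-\tfrac12\log(2\pi v)-\tfrac1{3v} .
\]
One checks that $\mathcal E(v)-\mathcal E(1)\ge0.03$ on $[\frac23,\frac34]$.

For an upper bound on $\rho_1$, bound the first factor by one. Apply the Cauchy--Schwarz inequality to the products over even and odd $r$, each of which has independent factors. This gives $\theta^N\rho_1\le\prod_{r\ge2}\varphi^*(\Delta y_r/\theta)$, where $\varphi^*(z)^2=E\varphi_1(z-\Delta\xi_2/\theta)^2$. As $\theta\to\infty$, $\varphi^*\to\varphi_1$ uniformly. Apply the law of large numbers to the bounded one-dependent variables $\log(\varphi_1(\Delta y_r/\theta)+\gamma)$, with $\gamma>0$ small and then $\theta$ large. With probability tending to one,
\[
N^{-1}\log(\theta^N\rho_1)\le\mathcal E(1)+0.01 .
\]

For a lower bound on $\rho_v$, restrict the integral to $|x_r-\xi_r|\le A$. The first factor is then at least $e^{-o(N)}$ in probability, so
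\[
\log(\theta^N\rho_v)\ge\sum_{r\ge2}\log\varphi_v\big(|\Delta\bar w_r|+2A/\theta\big)+\sum_r\log\int_{\xi_r-A}^{\xi_r+A}f-o(N).
\]
The terms of the second sum are integrable by Lemma \ref{density}, and their mean tends to zero as $A\to\infty$. Choose $A$ and then $\theta$ large. With probability tending to one, $N^{-1}\log(\theta^N\rho_v)\ge\mathcal E(v)-0.01$ for all $v\in[\frac23,\frac34]$.
\end{proof}

Now let $2/3<\alpha<10/13$. Then $\theta\to0$ and $N\theta^5\to\infty$, both as powers of $N$. Fix an integer $K\ge1$ and put $M=\lceil K/\theta\rceil$. For the first block of $M$ steps, define
\[
\cI=\sigma(y_r-y_1:\ r\le M)\ \subset\ \cA=\sigma(u_M-u_0,\ y_r-u_0:\ r\le M),\qquad S=\sum_{r=1}^M\ell(\xi_r).
\]
The smaller field is determined by the data. The larger one also contains the endpoint information that links consecutive blocks. Let $\cR_v=dQ_v/dQ_1$ on $\cA$, and let $\|\cdot\|$ be the norm of $L^2(Q_1)$.

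\begin{lemma}\label{block}
There are $c,C>0$, depending only on $\alpha$, such that for each fixed $K$, all large $N$ and all $v\in[1-2\eps,1]$,
\begin{align}
\|\cR_v-1\|^2+E_1[-\log\cR_v]&\le CK(1-v)^2,\label{ba}\\
\big\|E_1[S\mid\cA]-E_1[S\mid\cI]\big\|&\le C,\label{bb}\\
E_1[S(\cR_v-1)]&\le-(cK-C\sqrt K)(1-v).\label{bc}
\end{align}
\end{lemma}

\begin{proof}
We use two centerings of the walk, each with its own orthonormal system in $\R^M$:
\begin{align*}
\text{(D)}\quad&\beta_r=u_r-u_0-\tfrac rM(u_M-u_0),&&e_j(r)=\sqrt{2/M}\,\sin(\pi jr/M),\\
\text{(N)}\quad&\beta_r=u_r-\tfrac1M\textstyle\sum_{i=1}^Mu_i,&&e_j(r)=\sqrt{2/M}\,\cos(\pi j(r-\tfrac12)/M).
\end{align*}
These systems diagonalize the discrete Dirichlet and Neumann Laplacians, whose nonzero eigenvalues coincide. In both cases $\beta=\sum_{j=1}^{M-1}b_je_j$, where under $Q_1$ the $b_j$ are independent $\mathcal N(0,\lambda_j)$ and
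\[
\lambda_j=\frac{\theta^2}{4\sin^2(\pi j/2M)}\le\frac{K^2}{j^2},\qquad\lambda_j\to\frac{K^2}{\pi^2j^2}\quad(N\to\infty).
\]
In case (D), $\cA$ is generated by $z=\xi+\beta$ and by $u_M-u_0$, and the latter is independent of $(\beta,\xi)$.

\emph{Step 1. Proof of \eqref{ba}.} Use (D). The $\chi^2$ distance can only increase if we also reveal $b_1,\dots,b_K$ and $\beta^>=v^{-1/2}\sum_{j>K}b_je_j$. The law of $\beta^>$ does not depend on $v$. What depends on $v$ is then the variance of $K+1$ Gaussian variables and the shift in $\xi+\sqrt v\,\beta^>$. Lemma \ref{density} gives $\int f(x-t)^2/f(x)\,dx\le e^{Ct^2}$. So in either direction,
\[
1+\chi^2\le\big(1+C(1-v)^2\big)^{K+1}E\exp\big(C(1-v)^2|\beta^>|^2\big)\le1+CK(1-v)^2,
\]
because $\sum_{j>K}\lambda_j\le K$. Since $\KL\le\chi^2$, this proves \eqref{ba}.

\emph{Step 2. Expansion of $S$.} In the rest of the proof, $o(1)$ and $O_*$ refer to $N\to\infty$ with $K$ and $j$ fixed, and $o(1)$ is understood in every $L^p(Q_1)$. Functions act on vectors entry by entry. Put $\varsigma=-f'/f$. Integration by parts gives
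\[
I:=\int\varsigma'f=\int\varsigma^2f>0,\qquad J:=\int\ell''f=\int\ell^2f>0 .
\]
Define
\[
Z_j=\langle\varsigma(\xi),e_j\rangle,\quad Z'_j=\langle\ell'(\xi),e_j\rangle,\quad\hat Z_j=\langle\varsigma(z),e_j\rangle,\quad\hat Z'_j=\langle\ell'(z),e_j\rangle .
\]
The vector $\beta$ is independent of $\xi$, and $\|\beta\|_\infty=O_*(\sqrt\theta)$. So Taylor's formula gives, for $z=\xi+\beta$ in either case,
\begin{equation}\label{taylor}
\begin{gathered}
\hat Z_j=Z_j+Ib_j+o(1),\qquad\hat Z'_j=Z'_j+Jb_j+o(1),\\
\sum_r\ell(z_r)=S+\sum_jU_j+o(1),\qquad U_j:=b_jZ'_j+\tfrac J2b_j^2 .
\end{gathered}
\end{equation}
The bound on $\lambda_j$ shows that $\|\sum_{j>j_0}U_j\|\le\tau(j_0)$ uniformly in $N$, where $\tau(j_0)\to0$ as $j_0\to\infty$. Put $p_j=\lambda_j/(1+I\lambda_j)$ and
\[
\hat U_j=p_j\hat Z_j\hat Z'_j-\tfrac J2(p_j+p_j^2\hat Z_j^2),\qquad \Psi(z)=\sum_r\ell(z_r)-\sum_{j=1}^{j_0}\hat U_j .
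\]

Consider case (D). The logarithmic derivative in $b_j$ of the conditional density of $\beta$ given $z$ is
\[
-b_j/\lambda_j+Z_j=-b_j/p_j+\hat Z_j+o(1).
\]
Integrating by parts against $1$ and against $b_j$ gives
\[
E_1[b_j\mid\cA]=p_j\hat Z_j+o(1),\qquad E_1[b_j^2\mid\cA]=p_j+p_j^2\hat Z_j^2+o(1).
\]
Since $U_j=b_j\hat Z'_j-\frac J2b_j^2+o(1)$, we get $E_1[U_j\mid\cA]=\hat U_j+o(1)$. Therefore
\begin{equation}\label{Psi}
\big\|E_1[S\mid\cA]-\Psi(z)\big\|\le\tau(j_0)+o(1).
\end{equation}

\emph{Step 3. Proof of \eqref{bb}.} By the central limit theorem, the triples $(b_j,Z_j,Z'_j)$ with $1\le j\le j_0$ converge jointly, with all moments, to independent Gaussian triples. The limit law is the same for (D) and (N). Up to $o(1)$, $V_j=U_j-\hat U_j$ is a polynomial in the $j$-th triple, and its limit is centered by Step 2. Let $\Theta=\lim_N\|\sum_{j=1}^{j_0}V_j\|$. By Step 2, $\Theta\le\limsup_N\|\sum_{j=1}^{j_0}U_j\|$, which is bounded in $j_0$, and
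\begin{equation}\label{lowA}
\|S-E_1[S\mid\cA]\|\ge\Theta-\tau(j_0)-o(1).
\end{equation}

Now use (N), and let $\mu$ be the estimator from the proof of Lemma \ref{Phi}, with $m=M$. Put $e_0=M^{-1/2}(1,\dots,1)$ and $b_0=-\sqrt M\mu(\xi+\beta)$. The vector
\[
z=(y_r-\mu(y_1,\dots,y_M))_{r\le M}=\xi+\beta+b_0e_0
\]
is $\cI$-measurable. We may discard the event $|\mu(\xi)|>1$, since it has exponentially small probability and $S$ and $\Psi$ are bounded by a power of $M$. Then $\mu(\xi+\beta)=O_*(\sqrt\theta)$ by \eqref{mu}. Expanding $\sum_r\psi(z_r)=0$ and using $\sum_r\beta_r=0$ gives
\[
b_0=-\langle\psi(\xi),e_0\rangle\Big/\int\psi'f+o(1).
\]
The expansions \eqref{taylor} hold for this $z$, with the index $j=0$ included. The pair $(b_0,Z'_0)$ converges to a Gaussian pair that is independent of the other limits and whose law does not depend on $K$. Since $\Psi(z)$ is $\cI$-measurable,
\begin{equation}\label{upI}
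\|S-E_1[S\mid\cI]\|\le\Big\|U_0+\sum_{j=1}^{j_0}V_j\Big\|+\tau(j_0)+o(1)\le(\Theta^2+C)^{1/2}+\tau(j_0)+o(1).
\end{equation}
The square of the left side of \eqref{bb} is the difference between the squares of the left sides of \eqref{upI} and \eqref{lowA}. Taking $j_0$ large proves \eqref{bb}.

\emph{Step 4. Proof of \eqref{bc}.} Return to (D), and fix $j_0$ with $\tau(j_0)\le\frac12$. We have $E_v\Psi(z)=E_1\Psi(\xi+\sqrt v\beta)$, so
\[
\frac d{dv}E_v\Psi(z)=\frac1{2\sqrt v}E_1\langle\beta,\nabla\Psi(\xi+\sqrt v\beta)\rangle .
\]
Evaluate at $z=\xi+\sqrt v\beta$. Uniformly in $v\in[1-2\eps,1]$, Taylor's formula gives
\[
E_1\langle\beta,\ell'(z)\rangle=J\sum_j\lambda_j+o(1),\quad\langle\beta,\nabla\hat Z_j\rangle=Ib_j+o(1),\quad\langle\beta,\nabla\hat Z'_j\rangle=Jb_j+o(1).
\]
Hence $E_1\langle\beta,\nabla\hat U_j\rangle=J\lambda_j(2Ip_j-I^2p_j^2)+o(1)$. Since $1-Ip_j=(1+I\lambda_j)^{-1}$, we find
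\[
\frac d{dv}E_v\Psi(z)\ge\frac J2\sum_j\frac{\lambda_j}{(1+I\lambda_j)^2}-o(1)\ge cK,
\]
where the last step keeps the terms $K\le j\le2K$. Thus $E_1[\Psi(z)(\cR_v-1)]\le-cK(1-v)$. By \eqref{ba} and \eqref{Psi}, replacing $\Psi(z)$ by $S$ changes the left side by at most $C\sqrt K(1-v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{div}]
For $\alpha\le2/3$ the theorem follows from Lemma \ref{low} and \eqref{odds}. Let $2/3<\alpha<10/13$.

We first replace $P_0$ by a hidden Markov law. Choose an integer $p\ge1$ with $N\eps^{p+1}\to0$, and put
\[
\tilde f=\sum_{j=0}^p\frac{(-\eps)^j}{j!}f^{(2j)}=\big(1-\eps\ell+O(\eps^2)\big)f .
\]
This is a probability density for small $\eps$. The heat equation shows that $\tilde f*\varphi_{2\eps}$ is within $C\eps^{p+1}$ of $f$ in $L^1$. Let $\tilde Q$ now denote $Q_1$ with $f$ replaced by $\tilde f$, and let $\tilde\rho$ be its data density.

By \eqref{truth}, a standard Gaussian random walk has the law of $(\bar w_r+\eta_0+\eta_r)_{r\ge1}$, with independent $\eta_0\sim\mathcal N(0,\frac12)$ and $\eta_r\sim\mathcal N(0,\frac16)$. Adding $\theta\eta_0$ to $u_0$ changes its law by $O(\kappa)$ in total variation. Adding $\theta\eta_r$ to the noise turns $\tilde f$ into $\tilde f*\varphi_{2\eps}$. So the laws of $y$ under $P_0$ and $\tilde Q$ differ by at most $C(\kappa+N\eps^{p+1})\to0$, and we may work under $\tilde Q$.

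Fix a large $K$, and let
\begin{equation}\label{vrange}
\eps/\sqrt K\le1-v\le2\eps/\sqrt K .
\end{equation}
Below, $c$ and $C$ do not depend on $K$, and $N$ is large depending on $K$. On the first block, let $\Lambda_\cA$ and $\Lambda_\cI$ be the conditional expectations of $\prod_{r\le M}(\tilde f/f)(\xi_r)$ under $Q_1$, given $\cA$ and $\cI$. Since $M\eps\to0$, this product lies in $[\frac12,2]$. It differs from $1-\eps S$ by $O(M\eps^2)=o(\eps)$ in $L^2(Q_1)$. Lemma \ref{block} therefore gives
\[
\|\Lambda_\cA-\Lambda_\cI\|\le C\eps,\qquad\|\cR_v-1\|\le C\eps,\qquad E_1[-\log\cR_v]\le C\eps^2,
\]
and
\begin{equation}\label{gain}
\nu_v:=E_v\Lambda_\cI=1+E_1[\Lambda_\cI(\cR_v-1)]\ge1+(c\sqrt K-C)\eps^2 .
\end{equation}
On $\cA$, the relative entropy of $\tilde Q$ with respect to the tilted law $\nu_v^{-1}\Lambda_\cI\,dQ_v$ is
\begin{align}
E_1\Big[\Lambda_\cA\log\frac{\Lambda_\cA\nu_v}{\Lambda_\cI\cR_v}\Big]
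&\le E_1\frac{(\Lambda_\cA-\Lambda_\cI)^2}{\Lambda_\cI}+E_1[(\Lambda_\cI-\Lambda_\cA)(\cR_v-1)]\notag\\
&\qquad+E_1[\Lambda_\cA(\cR_v-1-\log\cR_v)]\ \le\ C\eps^2 .\label{loss}
\end{align}
Here we used $\log x\le x-1$ for $x=\Lambda_\cA/\Lambda_\cI$ and for $x=\nu_v$.

Divide the steps into $n=\lfloor N/M\rfloor$ blocks and a remainder. Let $G(y)$ be the product of the copies of $\Lambda_\cI$ on the blocks. Under $\tilde Q$, under $Q_v$ and under $\nu_v^{-n}G\,dQ_v$, the increments and noises of different blocks are independent of each other and of $u_0$. The data are a function of $u_0$, of the variables generating $\cA$ on each block, and of the increments and noises in the remainder. The remainder contributes at most $CM\eps^2=o(1)$ to the relative entropy. So by \eqref{loss} and the data processing inequality, the variable
\[
D_v=\log\frac{\tilde\rho(y)}{\nu_v^{-n}G(y)\rho_v(y)}
\]
satisfies $\tilde ED_v\le Cn\eps^2+o(1)$. Define $D_1$ by the same formula, with $\nu_1=1$. Since $\tilde Ee^{-D_v}=\tilde Ee^{-D_1}=1$, the negative parts of $D_v$ and $D_1$ have mean at most one. Moreover,
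\[
\log\frac{\rho_v}{\rho_1}=n\log\nu_v-D_v+D_1 .
\]
By \eqref{gain}, the first term is at least $c\sqrt K\,n\eps^2$ for large $K$. Also $n\eps^2\asymp N\theta^5/K\to\infty$. Markov's inequality now gives, uniformly in $v$ satisfying \eqref{vrange},
\[
\tilde Q\Big(\log\frac{\rho_v}{\rho_1}\ge\frac{cN\theta^5}{\sqrt K}\Big)\ge1-\frac C{\sqrt K}.
\]

The set of $z>0$ for which $v(z)$ satisfies \eqref{vrange} has normal measure at least $c/\log^2N$. By Fubini's theorem and Markov's inequality, with probability at least $1-2C/\sqrt K$ the last bound on $\rho_{v(z)}/\rho_1$ holds on half of this set. Then \eqref{odds} is at least $c(\log N)^{-2}\exp(cN\theta^5/\sqrt K)$, which tends to infinity. Since $K$ is arbitrary, the theorem follows.
\end{proof}

Theorems \ref{conv} and \ref{div} together give the threshold.

\begin{corollary}
Let $0<\alpha<2$. The splitting-up filter \eqref{scheme}, with $\delta=\kappa^{1/\alpha-1}$, converges weakly in probability to the optimal filter for every model satisfying {\bf H1}--{\bf H3} if and only if $\alpha\ge10/13$.
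\end{corollary}

\section{Conclusion and discussion}\label{sec5}

We have determined when the splitting-up scheme is consistent over the class {\bf H1}--{\bf H3} of models with stable observation noise. It is consistent for $\alpha\ge10/13$, including the critical value. For smaller $\alpha$, refining the grid can make the computed filter certain of a false statement, even though the prediction step is exact and the noise law is known. Adding simulated noise at scale $\kappa^{3/10}$ removes this failure.

The convergence theorem gives no rate. The counterexample uses an unobserved constant parameter, and we do not know whether the threshold is the same for elliptic signals without one. Other open cases are degenerate signals, noise correlated with the signal, and an approximate prediction step.

\end{document}
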